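# Finegraining Stops Creating Local Minima in Spatial Tensor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiresolution tensor learning fits latent factors on a coarse grid and then refines them. The loss is nonconvex, so each refinement could create local minima that no coarser model can see. We show that this eventually stops. Let the full-rank tensor be a Gaussian field with any nondegenerate separable covariance of finite trace, and fix any CP rank. There is a finite list of continuum models such that, with probability tending to one as the grid is refined, the local minima on the grid are exactly the discrete counterparts of these models. For Matérn and RBF covariances this holds almost surely at all sufficiently fine resolutions. Finegraining followed by gradient descent is then a bijection between the local minima at any two of these resolutions. At rank one we also give a dimension-free bound on the roughness of every local minimum. Faint noise that is independent across cells brings rough local minima back.

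## 1. Introduction

Tensor latent factor models summarize spatial data in sports and climate science by a few maps. Park et al. (2020) train them with MRTL, which decomposes a coarse full-rank tensor and then repeatedly finegrains the factors. They observe that random initialization can give spatially incoherent factors. Their convergence theorem assumes strong convexity and closeness of the optima at consecutive resolutions.

The low-rank loss is not convex, and this raises a question: **does finegraining keep creating local minima?**

Two known examples suggest that it does. For isotropic Gaussian tensors, the number of local optima grows exponentially with the dimension. Smoothness alone is no cure either, since an arbitrarily smooth diagonal tensor gains local minima with every new basis function (Section 5).

For a typical spatially correlated tensor the answer is no. A local minimum must be stable against replacing its factors by smooth vectors. Spatial correlation makes such perturbations strong, and a component that lives only at fine scales cannot withstand all of them.

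Our contributions are to:

- bound the roughness of every rank-one local minimum, assuming correlation in only one mode and nothing about the sizes of the other two;
- prove, at every CP rank, that the set of local minima stabilizes as the resolution grows, and that finegraining tracks each of them;
- show that arbitrarily faint cellwise noise restores incoherent local minima.

## 2. Related Work

**Spatial Analysis.** Park et al. (2020) use spatial auto-correlation as their criterion of interpretability. The closest regularity result is that of Uschmajew (2011), who shows that first-order conditions make the factors of a tensor approximation as smooth as its target. Such bounds deteriorate when a component is small or the components are nearly dependent. They are therefore not uniform over local minima. We use second-order conditions to obtain uniformity.

**Tensor Learning.** Auffinger et al. (2013) count exponentially many local optima of isotropic Gaussian tensors. Later work treats nonsymmetric tensors (Draisma & Horobeţ, 2016), planted spikes (Ben Arous et al., 2019), superlevel sets of overcomplete tensors (Ge & Ma, 2017) and anisotropic confinement (Chen et al., 2026). A strong external field can trivialize such landscapes (Fyodorov, 2015). These works optimize over a single component. Our main theorem covers all local minima at any fixed rank, with no spike or field.

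Higher rank brings the problem of diverging components (de Silva & Lim, 2008). We handle it by a normal-bundle dimension count in the spirit of Draisma et al. (2016), carried to Hilbert space by the method of Smale (1965).

**Multiresolution Methods.** Zheng et al. (2018) and Park et al. (2020) analyze multiresolution training under contraction or convexity assumptions. Numerical analysis shows that each nondegenerate continuum solution has a discrete counterpart (Brezzi et al., 1980), and we use that argument. Our contribution is the converse: there are no other discrete local minima, and the list is finite.

## 3. Tensor Models for Spatial Data

### 3.1 Full Rank Model

Let $H_1,H_2,H_3$ be real separable Hilbert spaces. Let $\Sigma_i$ be an injective covariance operator on $H_i$ with finite trace and eigenvalues $\sigma_{i,1}\ge\sigma_{i,2}\ge\cdots$. The full-rank tensor is
$$W\sim\mathcal N(0,\Sigma_1\otimes\Sigma_2\otimes\Sigma_3).$$

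We write $\|\cdot\|$ for Hilbert and Frobenius norms, $\|\cdot\|_{op}$ for the operator norm, and $s_j$ for the $j$th singular value. Contraction gives *fibers* $W(\cdot,b,c)$ and *slices* $W(\cdot,b,\cdot)$. The flattening $W_{(1)}:H_2\otimes H_3\to H_1$ sends $M$ to $W(\cdot,M)$, and similarly in the other modes.

Resolution $r\ge1$ is a choice of finite-dimensional subspace in each mode, such as the functions constant on the cells of a grid. These subspaces increase with $r$ and have dense union. Pooling is the orthogonal projection $\Pi_r$, and $W^{(r)}$ is $W$ pooled in all modes. Finegraining is the inclusion of one subspace in the next. For grids, this is nearest neighbor interpolation.

### 3.2 Low Rank Model

For factors $\theta=(a_k,b_k,c_k)_{k\le K}$, put
$$X(\theta)=\sum_{k=1}^K a_k\otimes b_k\otimes c_k,\qquad f(\theta)=\tfrac12\|W-X(\theta)\|^2 .$$
On factors at resolution $r$, $f$ equals $\frac12\|W^{(r)}-X(\theta)\|^2$ plus a constant. This is the objective of the decomposition step of MRTL. Up to constants, it is also the unregularized population loss of low-rank regression with uniform one-hot features.

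A *local minimum at resolution $r$* is a tensor $X(\theta)$ for which $\theta$ locally minimizes this restricted loss.

Let $\mathcal O$ be the set of tensors $X(\theta)$ whose $K$ factors are linearly independent in each mode. Their factors are unique up to order and scale (Kruskal, 1977). A *normalization* fixes the scales. It is an affine space
$$\Theta=\{\theta:\langle b_k,v_k\rangle=\langle c_k,w_k\rangle=1\text{ for all }k\},$$
where $v_k,w_k$ are fixed vectors at some finite resolution.

### 3.3 Spatial Roughness

For $L\succeq0$, the roughness of a unit mode-1 factor is $\langle a,La\rangle$. The roughness of a tensor is $R_L(W)=\|L^{1/2}W_{(1)}\|^2$. The spatial regularizer of Park et al. is the case where $L$ is an RBF graph Laplacian.

## 4. Theoretical Analysis

All proofs are in Appendix A.

### 4.1 Interpretability

The first result concerns a single resolution. Modes 2 and 3 may be non-spatial and uncorrelated.

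**Theorem 4.1.** *Let the $H_i$ be finite-dimensional and $K=1$. Fix $L\succeq0$ on $H_1$ and an integer $256\le q\le\dim H_1$. With probability at least $1-4e^{-q/64}$, the unit mode-1 factor $a$ of every local minimum satisfies*
$$\langle a,La\rangle\le 256\,q\,\frac{\operatorname{tr}(L\Sigma_1)}{\sigma_{1,q}} .$$

Here $\operatorname{tr}(L\Sigma_1)$ is the mean of $\langle g,Lg\rangle$ for $g\sim\mathcal N(0,\Sigma_1)$. So even the worst local minimum is as coherent as a sample of the field, up to a factor determined by the leading eigenvalues.

### 4.2 Convergence of the Landscape

The next condition is needed only to pass from convergence in probability to almost sure convergence.

**Definition 4.2 (Regularity).** The model is *regular* if there are $c,C>0$ such that, in each mode, $\operatorname{tr}((I-\Pi_r)\Sigma_i)\le Ce^{-cr}$ for all $r$ and $\sigma_{i,j}\ge e^{-j^C}$ for all large $j$.

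**Theorem 4.3.** *Let the $H_i$ be infinite-dimensional and $K\ge1$. Almost surely there are finitely many tensors $X_1,\dots,X_N\in\mathcal O$, with $N\ge0$, and for every large $r$ distinct local minima $X_1^{(r)},\dots,X_N^{(r)}\in\mathcal O$ at resolution $r$, with the following properties.*

*(a) The probability that these are all the local minima at resolution $r$ tends to $1$. In a regular model, almost surely they are all the local minima for every large $r$.*

*(b) Let $\Theta$ be a normalization containing factors $\theta_j$ of $X_j$. Then $X_j^{(r)}$ has factors $\theta_j^{(r)}\in\Theta$ with*
$$\|\theta_j^{(r)}-\theta_j\|=O(\|W-W^{(r)}\|).$$
*For large $r$ and every $r'>r$, gradient descent in $\Theta$ at resolution $r'$, started from $\theta_j^{(r)}$, converges linearly to $\theta_j^{(r')}$. The step size and rate do not depend on $r$ or $r'$.*

*(c) There is a finite random $C$ such that every unit mode-1 factor $a$ of every $X_j^{(r)}$ satisfies $\langle a,La\rangle\le C R_L(W^{(r)})$ for all $L\succeq0$. The same holds in the other modes.*

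The proof gives strong convexity near each minimum, uniformly in $r$, and part (b) gives closeness of consecutive optima. The two assumptions of Park et al. thus become consequences near every local minimum. Part (a) shows that one sufficiently fine grid already contains a starting point for each local minimum on every finer grid.

### 4.3 Cellwise Noise

**Theorem 4.4.** *Suppose each mode has dimension $n_r\to\infty$ at resolution $r$. Fix any $W$ of finite norm and any $\rho>0$, and let $Z$ be a standard Gaussian tensor at resolution $r$. Fix $r_0$ and $\delta>0$. With probability tending to $1$, the rank-one loss for $W^{(r)}+\rho Z/\sqrt{n_r}$ has a local minimum whose unit factors satisfy*
$$\|\Pi_{r_0}a\|,\ \|\Pi_{r_0}b\|,\ \|\Pi_{r_0}c\|\le\delta .$$

The added noise has spectral norm $O(\rho)$, which can be arbitrarily small. It still creates a local minimum whose factors nearly vanish under pooling.

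## 5. Examples

**Matérn and RBF fields.** On dyadic grids in a cube, these models are regular. The first condition follows from Hölder continuity of the kernel, and the second from the eigenvalue asymptotics of Widom (1963, 1964). For the nearest neighbor Laplacian, the trace in Theorem 4.1 is at most a constant times the variogram at a lag of one cell. The bound therefore tends to zero under refinement, whereas a random unit vector has roughness of order one.

**Smooth diagonal tensors.** Take orthonormal bases adapted to the resolutions, and let $W_0=\sum_j\mu_j\,e_j\otimes e_j\otimes e_j$ with $\mu_j>0$ decaying arbitrarily fast. Let $X$ be the sum of any $K$ terms. Contracting $W_0-X$ with any factor of $X$ gives zero. Hence the gradient vanishes and the Hessian in a normalization is $DX^*DX$, which is coercive (Section A.4).

A resolution containing $n$ terms thus has at least $\binom nK$ local minima, so smoothness cannot replace randomness in Theorem 4.3. Any finite set of these minima persists under small perturbations of $W_0$, and the law of $W$ has full support. Therefore $\Pr(N\ge n)>0$ for every $n$, and initialization can still matter.

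## 6. Conclusion and Future Work

For separable Gaussian fields, the local minima of the CP loss are determined at a finite resolution, and all of them are spatially coherent. Theorem 4.3 refines all three modes and gives no bound on $N$ or on the resolution at which the list is complete. For $K\ge2$ it does not exclude divergent training trajectories. Natural next steps are 1) quantitative bounds, 2) nonseparable covariances, and 3) classification losses and regularized objectives.

## References

- Auffinger, Ben Arous, Černý. Random matrices and complexity of spin glasses. *CPAM*, 2013.
- Ben Arous, Mei, Montanari, Nica. The landscape of the spiked tensor model. *CPAM*, 2019.
- Bochnak, Coste, Roy. *Real Algebraic Geometry*. Springer, 1998.
- Brezzi, Rappaz, Raviart. Finite dimensional approximation of nonlinear problems I. *Numer. Math.*, 1980.
- Chen, Lu, Sen. Complexity of the p-spin Hamiltonian with a non-rotationally invariant potential. arXiv:2602.11036, 2026.
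- de Silva, Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIMAX*, 2008.
- Draisma, Horobeţ. The average number of critical rank-one approximations to a tensor. *Linear Multilinear Algebra*, 2016.
- Draisma, Horobeţ, Ottaviani, Sturmfels, Thomas. The Euclidean distance degree of an algebraic variety. *FoCM*, 2016.
- Fyodorov. High-dimensional random fields and random matrix theory. *Markov Process. Related Fields*, 2015.
- Ge, Ma. On the optimization landscape of tensor decompositions. *NeurIPS*, 2017.
- Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
- Kruskal. Three-way arrays. *Linear Algebra Appl.*, 1977.
- Park, Carr, Zheng, Yue, Yu. Multiresolution tensor learning for efficient and interpretable spatial analysis. *ICML*, 2020.
- Smale. An infinite dimensional version of Sard's theorem. *Amer. J. Math.*, 1965.
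- Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
- Uschmajew. Regularity of tensor product approximations to square integrable functions. *Constr. Approx.*, 2011.
- Widom. Asymptotic behavior of the eigenvalues of certain integral equations I, II. *Trans. AMS*, 1963; *ARMA*, 1964.
- Zheng, Yu, Yue. Multi-resolution tensor learning for large-scale spatial data. arXiv:1802.06825, 2018.

## A. Theoretical Analysis

### A.1 Fibers and Slices

Let $G$ be a tensor, $\Gamma$ a matrix and $g,g'$ vectors, all standard Gaussian. Write $\operatorname{gw}(\mathcal S)=\mathbb E\sup_{y\in\mathcal S}\langle g,y\rangle$. Each of the following standard bounds holds with probability at least $1-e^{-u^2/2}$.

**(G1)** If $\|T_i\|_{op}\le1$, then $G(T_1x,T_2y,T_3z)\le\sqrt3\sum_i\|T_i\|+u$ for all $x,y,z$ in the unit balls.

**(G2)** If $0\preceq D\preceq I$ and $\mathcal S$ is a set of unit vectors, then $\|D\Gamma y\|\ge\|D\|-1-\operatorname{gw}(\mathcal S)-u$ for all $y\in\mathcal S$.

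Both follow by Gaussian concentration from the corresponding bounds in expectation. For (G1), apply the Sudakov–Fernique inequality, using that on unit balls
$$\|x\otimes y\otimes z-x'\otimes y'\otimes z'\|^2\le3(\|x-x'\|^2+\|y-y'\|^2+\|z-z'\|^2).$$
For (G2), Gordon's (1985) min-max inequality compares $\langle v,\Gamma y\rangle$ with $\langle g,v\rangle+\langle g',y\rangle$, where $v$ ranges over $D$ times the unit ball. Its hypotheses follow from
$$\|v\otimes y-v'\otimes y'\|^2=\|v-v'\|^2+\langle v,v'\rangle\|y-y'\|^2 .$$
Finally, $\mathbb E\|Dg\|\ge\|D\|-1$.

The key lemma bounds a fiber by the two slices that contain it. For $k\ge0$, define
$$\nu(b,c)=\max\{s_{k+1}(W(\cdot,b,\cdot)),\ s_{k+1}(W(\cdot,\cdot,c))\}.$$

**Lemma A.1.** *Let the $H_i$ be finite-dimensional, $L\succeq0$ and $q\le\dim H_1$. Consider the inequality*
$$\|L^{1/2}W(\cdot,b,c)\|\le16\sqrt{q\operatorname{tr}(L\Sigma_1)/\sigma_{1,q}}\;\,\nu(b,c).\tag{1}$$

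*(a) Let $k=0$ and $q\ge256$. With probability at least $1-4e^{-q/64}$, (1) holds for all unit $b,c$.*

*(b) Let $k\ge1$ and $q=600k$. Let $m_0\ge q$ be an integer with $\dim H_2,\dim H_3\ge2m_0$. With probability at least $1-10e^{-m_0}$, (1) holds for all unit $b,c$ with*
$$\nu(b,c)<(\sigma_{1,q}\,\sigma_{2,2m_0}\,\sigma_{3,2m_0})^{1/2}.$$

*Proof.* Work in eigenbases. Put $S_i=\Sigma_i^{1/2}$ and $T=L^{1/2}S_1$, and write $W(a,b,c)=G(S_1a,S_2b,S_3c)$. For $i=2,3$, define
$$D_i(t)=S_i(\Sigma_i+t^2)^{-1/2},\qquad m_i(t)=\|D_i(t)\|^2 .$$
Both decrease in $t$. If $m<\dim H_i$, let $D_{i,m}$ be the matrix $D_i(t)$ with $m_i(t)=m$. Otherwise let $D_{i,m}=I$. Let $\mathcal S_{i,m}$ be the set of unit vectors $D_{i,2m}y'$ with $\|y'\|\le\sqrt2$. Then $\operatorname{gw}(\mathcal S_{i,m})\le2\sqrt m$.

In case (a), set $m_0=1/2$. For each $m\in\{m_0,2m_0,4m_0,\dots\}$ we impose the following events. By (G1) with $u=\sqrt{qm}$,
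$$\|T\,G(\cdot,y,z)\|\le4\|T\|\sqrt{qm}\qquad(y\in\mathcal S_{2,m},\ z\in\mathcal S_{3,m}).\tag{2}$$

If $m<\dim H_3$, let $Y(y)$ consist of the first $q$ rows of $G(\cdot,y,\cdot)D_{3,m}$. By (G2) with $D=I_q\otimes D_{3,m}$ and $u=\sqrt{qm}/4$, we have $\|Y(y)\|^2\ge qm/4$ on $\mathcal S_{2,m}$. In case (b), (G1) with $u=\sqrt{2m}$ also gives $\|Y(y)\|_{op}^2\le108m$ there. In both cases,
$$s_{k+1}(Y(y))^2\ge\frac{\|Y(y)\|^2-k\|Y(y)\|_{op}^2}{q}\ge\frac m{16}\qquad(y\in\mathcal S_{2,m}).\tag{3}$$
Impose (3) also with modes 2 and 3 exchanged. The failure probability at scale $m$ is at most $3e^{-qm/32}$ in case (a) and $5e^{-m}$ in case (b). Summing over $m$ gives the stated probabilities.

Now fix unit $b,c$. Put $t_2=\|S_2b\|$, $t_3=\|S_3c\|$, $y=S_2b/t_2$ and $z=S_3c/t_3$. By symmetry, assume $m_2(t_2)\le m_3(t_3)$. Let $m$ be the smallest scale with $m_3(t_3)<2m$.

We have $y=D_2(t_2)y'$, where $y'=(\Sigma_2+t_2^2)^{1/2}b/t_2$ has norm $\sqrt2$. Hence $y\in\mathcal S_{2,m}$, and likewise $z\in\mathcal S_{3,m}$. If $m_3(t)\ge m$, then $\|S_3^{-1}D_{3,m}\|_{op}\le1/t$. Since $W(\cdot,b,\cdot)=t_2S_1G(\cdot,y,\cdot)S_3$, (3) gives
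$$\nu(b,c)\ge\tfrac14\,t_2\,t\,\sqrt{\sigma_{1,q}\,m}\qquad\text{whenever }m_3(t)\ge m.\tag{4}$$

If $m_3(t_3)\ge m_0$, we may take $t=t_3$. By (2), the left side of (1) is at most $4t_2t_3\|T\|\sqrt{qm}$, and (1) follows. This always applies in case (a), because $t_3^2\le\sigma_{3,1}$ implies $m_3(t_3)\ge1/2$.

Otherwise $m=m_0$. Since $m_i(\sqrt{\sigma_{i,2m_0}})\ge m_0$, we have $t_2^2>\sigma_{2,2m_0}$ and may take $t^2=\sigma_{3,2m_0}$. Then (4) shows that $\nu(b,c)$ exceeds the threshold in (b). ∎

We will use the following observation: *parameters close to a local minimizer that represent the same tensor are also local minimizers, and hence stationary.* It implies that no factor of a local minimizer vanishes unless the residual $E$ is zero. Indeed, if $b_k=0$, then $a_k,c_k$ can move freely, and stationarity in $b_k$ gives $E(a,\cdot,c)=0$ on an open set.

**Proof of Theorem 4.1.** Write a local minimum as $\mu\,a\otimes b\otimes c$ with unit factors and $\mu>0$. Stationarity gives $W(\cdot,b,c)=\mu a$. With $b$ fixed, the problem is rank-one approximation of the matrix $W(\cdot,b,\cdot)$, whose local minima are global. Hence $\|W(\cdot,b,\cdot)\|_{op}=\mu$, and likewise for $c$. So $\nu(b,c)=\mu$ for $k=0$. Divide (1) by $\mu$ and square. ∎

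### A.2 Good Resolutions

Sections A.2–A.5 use the setting of Theorem 4.3. Let $\nu_r$ be $\nu$ for $W^{(r)}$ with $k=K$, and let $\nu_\infty$ be the same quantity for $W$.

Put $\Pi_0=0$. Choose $1\le\ell_j\uparrow\infty$ so slowly that $L_*=\sum_j\ell_j(\Pi_j-\Pi_{j-1})$ satisfies $\operatorname{tr}(L_*\Sigma_i)<\infty$ in each mode. The sets $\{v:\|L_*^{1/2}v\|\le C\}$ are compact. Call $r$ *$(\kappa,\tau)$-good* if
$$\|L_*^{1/2}W^{(r)}(\cdot,b,c)\|\le\kappa\,\nu_r(b,c)\tag{5}$$
for all unit $b,c$ at resolution $r$ with $\nu_r(b,c)<\tau$, and likewise in the other modes.

**Lemma A.2.** *There is a constant $\kappa$ with the following properties.*

*(a) For every $\eta>0$ there is $\tau>0$ such that each large $r$ is $(\kappa,\tau)$-good with probability at least $1-\eta$.*

*(b) In a regular model, almost surely there is $\tau>0$ such that all large $r$ are $(2\kappa,\tau)$-good.*

*Proof.* Pooling does not increase $\operatorname{tr}(L_*\Sigma_i)$. It changes each eigenvalue of $\Sigma_i$ by at most $\operatorname{tr}((I-\Pi_r)\Sigma_i)$, which tends to zero. So (a) follows from Lemma A.1(b) with $m_0$ large and fixed.

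By (a) and Fatou's lemma, almost surely there is $\tau>0$ for which infinitely many resolutions are $(\kappa,\tau)$-good. The left side of (5) increases with $r$, and $\nu_r\le\nu_\infty$. Hence at every resolution that left side is at most $\kappa\nu_\infty(b,c)$, provided $\nu_\infty(b,c)<\tau$.

Now assume regularity and apply Lemma A.1(b) with $m_0=\lceil2\log r\rceil$. By Borel–Cantelli, all large $r$ are $(\kappa,\tau_r)$-good, where $\tau_r=\exp(-(\log r)^{C'})$ for a constant $C'$. Also $\mathbb E\|W-W^{(r)}\|^2=O(e^{-cr})$, so almost surely $\|W-W^{(r)}\|\le\tau_r$ for large $r$.

In the remaining range $\tau_r\le\nu_r(b,c)<\tau/2$, we therefore have $\nu_\infty(b,c)\le2\nu_r(b,c)<\tau$. So all large $r$ are $(2\kappa,\tau/2)$-good. ∎

### A.3 Components Cannot Vanish

**Lemma A.3.** *Almost surely: (i) each flattening of $W$ is injective; (ii) for large $r$, $\nu_r(b,c)>0$ for all nonzero $b,c$ at resolution $r$, and likewise for the other pairs of modes.*

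*Proof.* Contract $W$ with the eigenvectors of $\Sigma_1$. After rescaling, these slices are i.i.d. with full support in $H_2\otimes H_3$, so they are almost surely dense. An element of $\ker W_{(1)}$ is orthogonal to all of them. This proves (i).

For (ii), let the dimensions be $n_i\ge2K+2$, with $n_2\le n_3$. The $n_1\times n_3$ matrices of rank at most $K$ have codimension $(n_1-K)(n_3-K)\ge n_2$. The random linear map $b\mapsto W^{(r)}(\cdot,b,\cdot)$ has a density. So almost surely it sends no point of the $(n_2-1)$-dimensional unit sphere into that set. ∎

The *mode spans* of a tensor are the ranges of its flattenings.

**Lemma A.4.** *Let $W$ satisfy Lemma A.3, and fix $\kappa,\tau$. Take local minima at $(\kappa,\tau)$-good resolutions tending to infinity. Then a subsequence lies in $\mathcal O$ and converges to a tensor whose three mode spans have dimension $K$.*

*Proof.* We suppress the sequence index and pass to subsequences freely. Write $X$ for the local minimum and $E=W^{(r)}-X$.

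*Step 1: optimality conditions.* Let $u,v$ be unit vectors at resolution $r$. Apply $I+s\,u\alpha^*$ to all mode-1 factors and $I+t\,v\beta^*$ to all mode-2 factors. The tensor changes by
$$sA+tB+st\,u\otimes v\otimes X(\alpha,\beta,\cdot),$$
where $A=u\otimes X(\alpha,\cdot,\cdot)$ and $B$ is its mode-2 analogue. The first-order condition, in each mode, gives
$$E_{(i)}X_{(i)}^*=0\qquad(i=1,2,3).\tag{6}$$
The second-order condition is $\frac12\|sA+tB\|^2\ge st\,E(u,v,X(\alpha,\beta,\cdot))$ for all $s,t$. Hence
$$\|E(\cdot,\cdot,X(\alpha,\beta,\cdot))\|_{op}\le2\|X(\alpha,\cdot,\cdot)\|\,\|X(\cdot,\beta,\cdot)\|,\tag{7}$$
and likewise with the modes permuted.

*Step 2: a limit exists.* By (6), $X_{(i)}X_{(i)}^*\preceq W^{(r)}_{(i)}W_{(i)}^{(r)*}$. So $\|(I-\Pi_j)X_{(i)}\|\le\|(I-\Pi_j)W_{(i)}\|$ for all $j\ge0$. The sequence is therefore precompact, and we may assume $X\to X_\infty$.

Let $U_i$ be the mode spans of $X$, which we may take to have constant dimensions. Split $U_i=U_i^+\oplus U_i^-$ using the left singular vectors of $X_{(i)}$, according to whether the singular value has a positive or zero limit. The projection onto $U_i^+$ converges in norm to the projection onto the mode span of $X_\infty$.

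Suppose some $U_i^-\ne0$. Let $\epsilon\to0$ be the largest singular value belonging to any $U_i^-$. Say it occurs in mode 1, with unit singular vector $\alpha$. The matrix $M=X(\alpha,\cdot,\cdot)/\epsilon\in U_2\otimes U_3$ satisfies
$$\|M\|=1,\qquad X(\cdot,M)=\epsilon\alpha,\qquad E(\cdot,M)=0.\tag{8}$$

*Step 3: faint vectors.* Call a bounded sequence of vectors in one mode *faint* if contracting $E$ with it gives matrices of operator norm $O(\epsilon)$. By (7), contracting $X/\epsilon$ with unit vectors from two of the spaces $U_i^-$ gives a faint vector.

If $c$ is faint, then $s_{K+1}(W^{(r)}(\cdot,\cdot,c))=O(\epsilon)$, because slices of $X$ have rank at most $K$. The flattenings of $W$ are compact. So for any weak limit point $c_\infty$, the slice $W(\cdot,\cdot,c_\infty)$ has rank at most $K$. It then annihilates some $b\neq0$, and Lemma A.3(i) forces $c_\infty=0$. Thus faint vectors tend weakly to zero, and their $U_i^+$ parts tend to zero in norm.

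*Step 4: the structure of $M$.* By (8), $W^{(r)}(\cdot,M)\to0$. By Lemma A.3(i), $M$ tends weakly to zero, so its $U_2^+\otimes U_3^+$ block tends to zero. Its two mixed blocks tend to zero by Step 3.

Write the singular value decomposition of its $U_2^-\otimes U_3^-$ block as $\sum_j\omega_j\,\beta_j\otimes\gamma_j$. We may assume that each $\omega_j$ converges, and then $\lim\omega_1>0$. For the indices with $\lim\omega_j>0$, put
$$b_j=\frac{M\gamma_j}{\|M\gamma_j\|},\qquad c_j=\frac{M^*\beta_j}{\|M^*\beta_j\|},\qquad M'=\sum_j\omega_j\,b_j\otimes c_j .$$
The vectors $b_j,c_j$ are faint, $b_j-\beta_j\to0$ and $c_j-\gamma_j\to0$. So $M-M'\to0$, and this difference has rank at most $K$.

The vector $a=X(\cdot,\beta_1,\gamma_1)/\epsilon\in U_1$ is also faint, and $\langle a,\alpha\rangle=\omega_1$. Split it as $a=a^++a^-$. Then $a^+\to0$ in norm and $a^-\to0$ weakly.

*Step 5: the contradiction.* Since $\|X(a^-,\cdot,\cdot)\|\le\epsilon$, (8) gives
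$$X(a^-,M')=X(a^-,M)+o(\epsilon)=\epsilon\,\omega_1+o(\epsilon).$$
By (8) we also have
$$X(a^-,M')=W^{(r)}(a^-,M')-E(a,M'-M)+E(a^+,M').$$
Each term on the right is $o(\epsilon)$:

- We have $\nu_r(b_j,c_j)=O(\epsilon)$. By (5), $W^{(r)}(\cdot,b_j,c_j)/\epsilon$ stays in a compact set, while $a^-\to0$ weakly.
- The vector $a$ is faint, and $M'-M\to0$ in nuclear norm.
- Each $b_j$ is faint, and $a^+\to0$.

This contradicts $\lim\omega_1>0$. Hence every $U_i^-$ is zero, and the mode spans of $X$ converge to those of $X_\infty$.

*Step 6: the spans have dimension $K$.* By Lemma A.3(ii), $E\ne0$, so no factor vanishes. Suppose $\sum_kz_k\,b_k\otimes c_k=0$ with $z_l\ne0$. Replacing each $a_k$ by $a_k+z_ku$ leaves $X$ unchanged. Stationarity in $b_l$ and $c_l$, for all small $u$, gives $E(\cdot,\cdot,c_l)=0$ and $E(\cdot,b_l,\cdot)=0$. Then $\nu_r(b_l,c_l)=0$, which is impossible.

So the matrices $b_k\otimes c_k$ are independent, and likewise for the other pairs of modes. It follows that each $U_i$ is the span of the mode-$i$ factors.

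If $\dim U_1<K$, the span of the $b_k\otimes c_k$ contains a unit matrix $M$ with $X(\cdot,M)=0$. Stationarity in the $a_k$ gives $E(\cdot,M)=0$, so $W^{(r)}(\cdot,M)=0$. Since $U_2\otimes U_3$ converges, $M$ has a limit point of norm one. This contradicts Lemma A.3(i). The other modes are the same. ∎

### A.4 Components Cannot Diverge

We need a Gaussian form of the Sard–Smale argument.

**Lemma A.5.** *Let $F(W,\theta)$ be a $C^1$ map between separable Hilbert spaces. Suppose that at a zero $(W_0,\theta_0)$, $D_WF$ is onto and $D_\theta F$ is Fredholm of index at most $0$. Then this zero has a neighborhood $\Omega$ such that, for almost every $W$, $D_\theta F$ is invertible at every zero $(W,\theta)\in\Omega$. If the index is negative, there is almost surely no such zero.*

*Proof.* The range of $D_\theta F$ is closed and has finite codimension. Choose a finite span $\mathbb F$ of covariance eigenvectors whose image under $D_WF$, together with that range, spans the target. This property and the index persist on a neighborhood $\Omega$.

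Condition on the component of $W$ orthogonal to $\mathbb F$. The zeros in $\Omega$ then form a second countable $C^1$ manifold of dimension at most $\dim\mathbb F$. Its projection to $\mathbb F$ is a submersion exactly where $D_\theta F$ is onto. By Sard's theorem the critical values are Lebesgue null, and the $\mathbb F$-component of $W$ has a density. The exceptional set of $W$ is analytic, so Fubini's theorem applies. Finally, a surjective Fredholm operator of index at most $0$ is invertible and has index $0$. ∎

By separability, countably many such neighborhoods cover any set of zeros of this kind. We also record two facts about $\mathcal O$.

First, *on a normalization, the differential $DX$ is bounded below at points of $\mathcal O$.* Let $a_k^*,b_k^*,c_k^*$ be dual bases to the factors. For a variation $\dot X$ we have $\dot X(a_k^*,\cdot,c_k^*)=\dot b_k+tb_k$ for some scalar $t$, which is found by pairing with $v_k$. This recovers $\dot b_k$ boundedly. The same works for $\dot c_k$, and then $\dot X(\cdot,b_k^*,c_k^*)$ recovers $\dot a_k$.

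Second, *if $X_n\to X$ within $\mathcal O$, the factors can be ordered and scaled to converge.* The mode spans converge, so this reduces to $K\times K\times K$ tensors. There $\mathcal O$ is a single orbit $\mathcal O_0$ of $GL_K^3$. Orbits of real algebraic actions are locally closed, so the orbit map is open, which gives the claim.

**Lemma A.6.** *Almost surely: (i) every critical point of $f$ in $\mathcal O$ has an invertible Hessian in each normalization containing it; (ii) every limit in Lemma A.4 lies in $\mathcal O$.*

*Proof.* (i) Let $F$ be the gradient of $f$ on $\Theta$. Then $D_WF=-DX^*$ is onto. The Hessian is the coercive operator $DX^*DX$ plus terms given by slices of $W-X$, which are compact. So it is Fredholm of index $0$, and Lemma A.5 applies. Countably many normalizations cover $\mathcal O$. Changing the normalization is a local diffeomorphism, so it preserves invertibility at critical points.

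(ii) The normal bundle of $\mathcal O_0$ is
$$\mathcal B=\{(x,e)\in\mathcal O_0\times\mathbb R^{K\times K\times K}: e_{(i)}x_{(i)}^*=0,\ i=1,2,3\}.$$
It is semialgebraic of dimension $K^3$. The frontier $\overline{\mathcal B}\setminus\mathcal B$ of a semialgebraic set has strictly smaller dimension (Bochnak et al., 1998, Prop. 2.8.13). Let $\mathcal Z$ be the part of the frontier where every $x_{(i)}$ has rank $K$.

Remove from $\mathcal Z$ the points near which it is a $C^1$ manifold of top dimension, and repeat on what remains. This splits $\mathcal Z$ into finitely many $C^1$ submanifolds of dimension less than $K^3$, each invariant under $O(K)^3$.

Suppose a limit in Lemma A.4 is not in $\mathcal O$. Choose convergent isometries from $\mathbb R^K$ onto the mode spans of $X$. By (6), the compressions of $X$ and $E$ to these spans form a point of $\mathcal B$. In the limit we obtain isometries $Q_i$ and a point $(x,e)\in\mathcal Z$ such that
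$$(Q_1\otimes Q_2\otimes Q_3)^*W-x-e=0,\qquad (I-Q_1Q_1^*)\,W_{(1)}(Q_2\otimes Q_3)\,x_{(1)}^*=0,\tag{9}$$
together with the analogues of the second equation in modes 2 and 3. We show that (9) almost surely has no solution in any one piece of $\mathcal Z$.

Fix a solution. For $\Delta_i:\mathbb R^K\to(\operatorname{ran}Q_i)^\perp$, put $O_i=\exp(\Delta_iQ_i^*-Q_i\Delta_i^*)$. Nearby isometries equal $O_iQ_i$ up to a small element of $O(K)$, which can be absorbed into $(x,e)$. Let $z\in\mathbb R^d$, with $d<K^3$, be local coordinates on the piece.

Define $F(W,\Delta,z)$ by the four left sides in (9), with $W$ replaced by $(O_1\otimes O_2\otimes O_3)^*W$. Nearby solutions of (9) give nearby zeros of $F$. The four components of $F$ depend on mutually orthogonal blocks of $W$, and each $x_{(i)}$ has rank $K$. So $D_WF$ is onto.

At the given solution, the derivative of the mode-$i$ equation with respect to $\Delta_i$ is
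$$\Delta_i\mapsto-\Delta_i(x+e)_{(i)}x_{(i)}^*=-\Delta_i\,x_{(i)}x_{(i)}^*,$$
which is invertible. Its derivatives with respect to the other $\Delta_j$ factor through $W_{(i)}$, so they are compact. There remain $d$ unknowns and $K^3$ equations. Hence $D_{(\Delta,z)}F$ is Fredholm of index $d-K^3<0$, and Lemma A.5 finishes the proof. ∎

### A.5 Proof of Theorem 4.3

Work on the event where Lemmas A.3 and A.6 hold. Let $\mathcal M$ be the set of critical points of $f$ in $\mathcal O$ with positive semidefinite Hessian. By Lemma A.6(i), these Hessians are coercive on a normalization.

*Each element of $\mathcal M$ has one discrete counterpart.* Let $\theta_\star\in\Theta$ be its factors. On a closed ball $\mathbb B\subset\Theta$ around $\theta_\star$, the factors stay independent and $\lambda_-I\preceq\nabla^2f\preceq\lambda_+I$ with $\lambda_->0$.

Stationarity in the $a_k$ reads
$$W(\cdot,b_l,c_l)=\sum_k\langle b_k,b_l\rangle\langle c_k,c_l\rangle\,a_k\qquad(l\le K).\tag{10}$$
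The Gram matrix here is invertible, so $a_k=W_{(1)}M_k$ for some $M_k$. Therefore $\|(I-\Pi_r)a_k\|\le\|M_k\|\,\|W-W^{(r)}\|$, and similarly in the other modes.

Let $\Theta_r$ be the part of $\Theta$ at resolution $r$. For large $r$, $\Pi_r\theta_\star\in\Theta_r\cap\mathbb B$. The minimizer $\theta^{(r)}$ of $f$ on this set has $f(\theta^{(r)})\le f(\Pi_r\theta_\star)$, so
$$\|\theta^{(r)}-\theta_\star\|\le\sqrt{\lambda_+/\lambda_-}\,\|\Pi_r\theta_\star-\theta_\star\|=O(\|W-W^{(r)}\|).$$
For large $r$ it is interior, and it is the only stationary point of $f|_{\Theta_r}$ in $\mathbb B$. Nearby factors can be rescaled into $\Theta_r$, so it gives a local minimum at resolution $r$.

A gradient step of size $1/\lambda_+$ on $\Theta_{r'}\cap\mathbb B$ contracts distances by $1-\lambda_-/\lambda_+$. For large $r<r'$, the ball around $\theta^{(r')}$ passing through $\theta^{(r)}$ lies in $\mathbb B$. This proves (b).

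Equation (10) also holds for $W^{(r)}$ and $\theta^{(r)}$. It gives $a_k^{(r)}=W^{(r)}_{(1)}M_k^{(r)}$ with $\|M_k^{(r)}\|$ bounded in $r$, while $\|a_k^{(r)}\|$ is bounded below. This proves (c) once $\mathcal M$ is known to be finite.

*There are no other local minima at good resolutions.* Fix $\kappa,\tau$ for which infinitely many resolutions are good, and take any sequence of local minima along them. By Lemmas A.4 and A.6(ii), a subsequence converges within $\mathcal O$, so its factors can be chosen to converge. The first- and second-order conditions pass to the limit because $\Pi_r\to I$ strongly. So the limit lies in $\mathcal M$. By uniqueness in $\mathbb B$, the subsequence eventually consists of the counterparts of that limit.

If $\mathcal M$ contained distinct tensors $X_1,X_2,\dots$, we could pick counterparts within $1/j$ of $X_j$ at increasing good resolutions. The $X_j$ would then accumulate at a point of $\mathcal M$. This is impossible, since nondegenerate critical points are isolated. Hence $\mathcal M$ is finite, and at all large good resolutions its counterparts are the only local minima.

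*Probabilities.* By Lemma A.2(a) and Fatou's lemma, infinitely many resolutions are good with probability at least $1-\eta$. Since $\eta$ is arbitrary, $\mathcal M$ is almost surely finite.

The event that $r$ is good but has an unlisted local minimum occurs only finitely often, so its probability tends to zero. The probability of an unlisted local minimum therefore has limit superior at most $\eta$, for every $\eta>0$. In a regular model, Lemma A.2(b) gives the almost sure statement. ∎

### A.6 Proof of Theorem 4.4

Write $n=n_r$, and let $h=Z/\sqrt n$, viewed as a function of unit triples. Choose $r_1\ge r_0$ with $\|W-W^{(r_1)}\|\le\delta^3$. Let $\mathcal D$ be the set of unit triples whose three projections under $\Pi_{r_1}$ have norm at most $\delta$. On $\mathcal D$,
$$|W(a,b,c)|\le\rho\xi/2,\qquad\text{where }\ \xi=2(\|W\|+1)\delta^3/\rho .$$
The claim gets stronger as $\delta$ decreases, so assume $\xi<1$. Let $\mathcal A$ be the set of triples with $h\ge\max h-\xi$.

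Suppose $\mathcal A$ lies in the interior of $\mathcal D$. A maximizer of $W+\rho h$ on $\mathcal D$ then lies in $\mathcal A$, so it is an unconstrained local maximizer over unit triples. Its value $\mu$ is positive whenever $\max h\ge1/2$, which has probability tending to one. Then $\mu\,a\otimes b\otimes c$ is the required local minimum. It remains to bound the probability that $\mathcal A$ leaves the interior of $\mathcal D$.

By the expectation bound behind (G1), $\bar h=\mathbb E\max h\le3\sqrt3$. For an independent copy $h'$,
$$\sqrt{1+\xi}\;\bar h=\mathbb E\max(h+\sqrt\xi\,h')\ge\bar h-\xi+\sqrt\xi\;\mathbb E\sup_{\mathcal A}h' .$$
Viewing $\mathcal A$ as a set of rank-one tensors, we get $\mathbb E\operatorname{gw}(\mathcal A)\le C\sqrt{\xi n}$, with $C$ an absolute constant.

Let $\mathcal A_1$ be the set of first factors in $\mathcal A$. The majorizing measure theorem (Talagrand, 2014) states that $\operatorname{gw}(\mathcal S)$ is within absolute constant factors of
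$$\inf\ \sup_{y\in\mathcal S}\sum_{j\ge0}2^{j/2}\operatorname{dist}(y,\mathcal S_j),$$
where the infimum is over subsets $\mathcal S_j\subset\mathcal S$ with $|\mathcal S_0|=1$ and $|\mathcal S_j|\le2^{2^j}$. We have
$$\min_\pm\|a\pm a'\|\le\|a\otimes b\otimes c-a'\otimes b'\otimes c'\|.$$
Taking first factors with both signs and shifting $j$ by one therefore gives $\operatorname{gw}(\mathcal A_1)\le C(\operatorname{gw}(\mathcal A)+1)$.

The law of $\mathcal A_1$ is rotation invariant. So we may replace $\Pi_{r_1}$ by the projection onto the row space of an independent standard Gaussian $n_{r_1}\times n$ matrix $\Gamma$. Its least singular value exceeds $\sqrt n/2$ with probability tending to one. By Sudakov–Fernique,
$$\mathbb E\sup_{a\in\mathcal A_1}\|\Gamma a\|\le\mathbb E\operatorname{gw}(\mathcal A_1)+\sqrt{n_{r_1}} .$$
Markov's inequality in each of the three modes bounds the limit superior of the failure probability by $C\sqrt\xi/\delta=O(\sqrt\delta)$. Letting $\delta$ decrease to zero completes the proof. ∎
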